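\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Hypothesis H}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{\bf Exact confidence intervals of optimal order for the average causal effect on a binary outcome under any design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For completely randomized experiments with $n$ units and a binary outcome, Li and Ding (2016) obtain exact confidence intervals for the average causal effect from $O(n^2)$ randomization tests. Their method and its successors depend on the symmetry of the design. We treat an arbitrary known design and ask how short an exact interval can be, with and without a limit on computation. A convex program attaches an estimator and a standard error $\sigma$ to each treatment assignment, and the estimate plus or minus $\sigma/\sqrt\alpha$ is an exact $1-\alpha$ interval. For the least favorable outcomes, no exact interval can be much shorter than $\sigma$ with probability much above $\alpha$. Hence $\sigma$ determines the best rate of inference under every design. The interval needs no randomization test and can be computed in polynomial time. With $O(n)$ simulated assignments it keeps its exact coverage and its order of length. Under a standard conjecture about random constraint satisfaction, no polynomial-time method can improve the remaining factor $\alpha^{-1/2}$ by more than $O(\sqrt{\log(1/\alpha)})$. The Supplementary Material contains the proofs.

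\medskip
\noindent{\bf Keywords}: Causal inference; computational complexity; minimax length; potential outcome; restricted randomization
\end{abstract}

\section{Notation and framework}

We follow the notation of Li and Ding (2016). Unit $j=1,\ldots,n$ has fixed binary potential outcomes $y_j(1)$ and $y_j(0)$, treatment indicator $Z_j$ and observed outcome $Y_j=y_j(Z_j)$. The average causal effect is $\tau=n^{-1}\sum_j\{y_j(1)-y_j(0)\}$. A \emph{design} is any known distribution of $Z=(Z_1,\ldots,Z_n)$. It may depend on covariates but not on outcomes. We assume no symmetry, independence or positivity.

We code the potential outcomes as a vector $x\in\{-1,1\}^{2n}$:
\[
x_j=2y_j(1)-1,\qquad x_{n+j}=1-2y_j(0),\qquad\text{so that}\qquad \tau=\frac1{2n}\sum_{i=1}^{2n}x_i .
\]
Assignment $z$ reveals the $n$ coordinates in $S(z)=\{j:z_j=1\}\cup\{n+j:z_j=0\}$. An interval $C$, with length $|C|$, is \emph{exact} at level $1-\alpha$ if $P_x(\tau\in C)\ge1-\alpha$ for every $x$. Intervals and estimators may depend in any way on the design, the data and auxiliary random numbers.

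Under complete randomization, Rigdon and Hudgens (2015) construct an exact interval by inverting $O(n^4)$ randomization tests. Li and Ding (2016) need $O(n^2)$ tests, and Aronow, Chang and Lopatto (2025) need $O(n\log n)$ when the arms are equal. Zhang (2026) needs $O(\log n)$ for fair coins and matched pairs, and Li, Spertus and Stark (2025) treat stratified experiments. Sandoval et al.\ (2026) and Freidling (2026) derive intervals from concentration inequalities for standard designs. These methods use structure that rerandomization, minimization and selection from a list of acceptable assignments generally lack. Test inversion then faces $2^n$ ways to fill in the missing outcomes, and the choice of test statistic is unclear. To our knowledge, even the order of the shortest exact interval has not been determined for a general design.

Let $\cA_z$ be the set of $a\in\mathbb R^{2n}$ with $a_i=1/(2n)$ for all $i\notin S(z)$. Each $a\in\cA_z$ defines a weighted estimator and gives its error:
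\begin{equation}\label{eq:est}
\hat\tau=\sum_{i\in S(z)}\Big(\frac1{2n}-a_i\Big)x_i,\qquad \tau-\hat\tau=a\T x .
\end{equation}
Let $\cR$ be the set of $2n\times2n$ correlation matrices, and put $v_z(R)=\min_{a\in\cA_z}a\T Ra$. If $x$ were Gaussian with covariance $R$, this would be the variance of $\tau$ given the coordinates that $z$ reveals. It is a concave function of $R$.

\begin{theorem}\label{thm:se}
For every design there are a matrix $R^*\in\cR$ and, for each possible assignment $z$, a vector $a_z\in\cA_z$ and a number $\sigma_z>0$ such that
\begin{gather}
\sigma_z^2=a_z\T R^*a_z=v_z(R^*),\label{eq:blup}\\
E\big(a_Z\T Ra_Z/\sigma_Z^2\big)\le1\quad\text{for all }R\in\cR.\label{eq:cert}
\end{gather}
These conditions determine the $\sigma_z$ uniquely, and $R^*$ maximizes $E\log v_Z(R)$ over $\cR$.
\end{theorem}

We call $\sigma_z$ the \emph{standard error of the design at $z$}. The closest earlier construction is that of Chen, Valiant and Valiant (2020). They maximize $Ev_Z(R)$ and obtain a weighted estimator whose worst-case mean squared error is within $\pi/2$ of the best among weighted estimators. Mean squared error does not determine the length of an interval, because a few uninformative assignments can dominate it; see Section \ref{sec:ex}. The logarithm puts each assignment on its own scale. It plays the same role in log-optimal portfolios (Bell and Cover 1988), and \eqref{eq:cert} resembles the changes of density of Maurey (1974).

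\section{Confidence intervals without randomization tests}

\subsection{An exact interval for every design}

From now on, $\hat\tau$ is the estimator \eqref{eq:est} with $a=a_Z$. Taking $R=xx\T$ in \eqref{eq:cert} gives $E_x\{(\hat\tau-\tau)^2/\sigma_Z^2\}\le1$ for every $x$. By Markov's inequality,
\begin{equation}\label{eq:ci}
\big[\hat\tau-\sigma_Z/\sqrt\alpha,\ \hat\tau+\sigma_Z/\sqrt\alpha\big]
\end{equation}
is exact at level $1-\alpha$. Its weights and its length can be computed before any outcome is seen.

A design is \emph{listed} if it is given as a list of equally likely assignments, with repetitions allowed. For listed designs, Section \ref{sec:comp} computes \eqref{eq:ci} in polynomial time, in such a way that numerical error cannot reduce the coverage.

\subsection{A lower bound for all exact intervals}

The next theorem shows that $\sigma_Z$ also limits every other method, including nonlinear methods and those that take exponential time.

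\begin{theorem}\label{thm:lower}
Fix any design.
\begin{itemize}
\item[(1)] For every estimator $T$ and every $\varepsilon\in(0,1)$, some $x$ satisfies
\[
P_x\big(|T-\tau|\le\varepsilon\sigma_Z\big)\le4\varepsilon^{1/3}+2n^{-1/2}.
\]
Consequently, for every exact $1-\alpha$ interval $C$, some $x$ satisfies
\[
P_x\big(|C|\le2\varepsilon\sigma_Z\big)\le\alpha+4\varepsilon^{1/3}+2n^{-1/2}.
\]
\item[(2)] For every exact $95\%$ interval $C$, some $x$ satisfies $\{E_x(|C|^2/\sigma_Z^2)\}^{1/2}\ge0.7$.
\end{itemize}
\end{theorem}

The term $\alpha$ in (1) is unavoidable, since an exact interval may be a single point with probability $\alpha$. Outside a set of about that probability, the bound compares lengths assignment by assignment. A competitor therefore cannot become much shorter on some assignments by accepting long intervals on others. By (2), every exact $95\%$ interval has outcomes for which the ratio of its length to that of \eqref{eq:ci} exceeds $1/13$ in root mean square, whatever the design and the sample size. Both parts concern the least favorable outcomes. For particular outcomes, such as very rare events, other intervals can be shorter.

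Theorems \ref{thm:se} and \ref{thm:lower} identify the designs under which randomization alone supports inference at a given rate.

\begin{corollary}\label{cor:rate}
For any sequence of designs indexed by $n$ and any $r_n>0$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma_Z=O_P(r_n)$;
\item[(b)] some estimator has error $O_P(r_n)$ uniformly in $x$;
\item[(c)] for each $\alpha\in(0,1)$, some exact $1-\alpha$ interval has maximum length $O(r_n)$.
\end{itemize}
A uniformly consistent estimator of $\tau$ exists if and only if $\sigma_Z\to0$ in probability.
\end{corollary}

They also show the cost of restricting the randomization to few assignments.

\begin{corollary}\label{cor:few}
If a design has $M$ equally likely assignments and $\alpha\le0.05$, then every exact $1-\alpha$ interval has maximum length at least $0.35/\sqrt{\lceil20\alpha M\rceil}$.
\end{corollary}

\section{Confidence intervals with few Monte Carlo draws}

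Most designs are too large to list but easy to simulate. Put $Z^{(1)}=Z$, and draw $Z^{(2)},\ldots,Z^{(M)}$ independently from the design. Regard these $M$ assignments as a listed design, and compute its weights and standard errors by a rule that ignores the order of the list. Let $\hat\sigma$ be its standard error at $Z$, and report the corresponding interval \eqref{eq:ci}. Placing the actual assignment among the simulated ones is the device that makes Monte Carlo tests exact (Dwass 1957).

To compare $\hat\sigma$ with $\sigma_Z$, let $\psi(u)=\log u+1/u-1$. This function is positive except at $u=1$, and it tends to infinity as $u\to0$ or $u\to\infty$.

\begin{theorem}\label{thm:mc}
Fix any design.
\begin{itemize}
\item[(1)] For every $M\ge1$, the reported interval is exact at level $1-\alpha$.
\item[(2)] If $M\ge2n$, then $E\,\psi(\hat\sigma^2/\sigma_Z^2)\le5(2n/M)^{1/3}$.
\end{itemize}
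\end{theorem}

Thus $2n$ assignments in total give $\hat\sigma/\sigma_Z=O_P(1)$, and $\hat\sigma/\sigma_Z\to1$ in probability when $M/n\to\infty$. Both statements are uniform over all designs. The analyst needs only the program that generated the assignment, and need not calculate any treatment probability.

\section{The shortest intervals computable in polynomial time}

The length of \eqref{eq:ci} exceeds the lower bound by a factor of order $\alpha^{-1/2}$. We now show that efficient methods must lose almost this much, assuming the following conjecture.

Let $d=2^k-1$ with $k\ge2$, and index $d$ coordinates by the nonzero $u\in\{0,1\}^k$. The Hadamard code $H\subset\{-1,1\}^d$ consists of the $2^k$ words $((-1)^{w\T u})_u$ with $w\in\{0,1\}^k$. A \emph{constraint} on $s\in\{-1,1\}^\nu$ consists of distinct indices $i_1,\ldots,i_d$ and signs $e_1,\ldots,e_d$. It is satisfied if $(e_1s_{i_1},\ldots,e_ds_{i_d})\in H$. A \emph{random instance} has $\Delta\nu$ independent, uniformly chosen constraints.

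\begin{hypothesis}
For every $k\ge2$, every $\delta>0$ and every sufficiently large constant $\Delta$, no randomized polynomial-time algorithm has both of these properties: it never rejects an instance in which some $s$ satisfies at least a fraction $1-\delta$ of the constraints, and it rejects a random instance with probability tending to one as $\nu\to\infty$.
\end{hypothesis}

This is the Hadamard case of the conjecture of Barak, Kindler and Steurer (2013), which extends that of Feige (2002), stated here for randomized algorithms. It is unproved, although Kothari et al.\ (2017) prove it for the sum-of-squares hierarchy. Only the next theorem uses it.

\begin{theorem}\label{thm:hard}
Assume Hypothesis H. For every $\gamma\in(0,1)$ there are $K,\alpha_0>0$ with the following property. Fix a rational $\alpha\in(0,\alpha_0]$ and any deterministic polynomial-time procedure that returns an exact $1-\alpha$ interval for every listed design. Then there are listed designs, with arbitrarily large $n$, for which both statements hold:
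\begin{itemize}
\item[(1)] some exact $1-\alpha$ interval always has length at most $K\sqrt{\log(1/\alpha)/n}$;
\item[(2)] when all potential outcomes are zero, the interval returned by the procedure has length at least $1/\sqrt{\alpha n}$ with probability at least $1-\gamma$.
\end{itemize}
\end{theorem}

In these designs an interval with the length suggested by Hoeffding's inequality is valid, but the procedure must report the length suggested by Chebyshev's inequality. Theorems \ref{thm:lower} and \ref{thm:hard} therefore place the worst-case price of polynomial time between the orders $\{\alpha\log(1/\alpha)\}^{-1/2}$ and $\alpha^{-1/2}$. The hard designs give $O(\sqrt{n/\alpha})$ of the units a very small probability of treatment, so the theorem leaves room for better constants in restricted classes of designs.

\section{Examples}\label{sec:ex}

The standard error has a closed form in many familiar designs. Write $W_j=2Z_j-1$.

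\begin{proposition}\label{prop:ex}
Suppose that $EW=0$ and $EWW\T=(n/m)\Pi$, where $\Pi$ is an orthogonal projection of rank $m$. Then $\sigma_z=1/(1+\sqrt m)$ for every $z$, and we may take
\[
\hat\tau=\frac{\sqrt m}{1+\sqrt m}\cdot\frac1n\sum_{j=1}^nW_j(2Y_j-1).
\]
\end{proposition}

With equal arms this is a shrunken difference in means, similar to the minimax estimator of Hodges and Lehmann (1982). Table \ref{tab:ex} lists some cases.

\begin{table}[ht]
\centering
\caption{Standard errors of some designs. In the Hadamard design, $W$ is a random nonconstant row of a normalized $n\times n$ Hadamard matrix, multiplied by a random sign.}
\label{tab:ex}
\begin{tabular}{|l|c|c|}
\hline
Design & $m$ & $\sigma_z$ for $n=400$\\
\hline
Independent fair coins & $n$ & $0.048$\\
Complete randomization, equal arms & $n-1$ & $0.048$\\
Blocks of four, two treated in each & $3n/4$ & $0.055$\\
Matched pairs & $n/2$ & $0.066$\\
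Twenty equal clusters, ten treated & $19$ & $0.187$\\
Hadamard design & $n-1$ & $0.048$\\
\hline
\end{tabular}
\end{table}

At the $95\%$ level, \eqref{eq:ci} uses the multiplier $4.47$ where a normal approximation uses $1.96$, so specialized intervals remain preferable under complete randomization. The Hadamard design has the same standard error but only $2(n-1)$ assignments. By Corollary \ref{cor:few}, each of its exact intervals has maximum length at least $0.35/\sqrt{40\alpha n+1}$ when $\alpha\le0.05$. For this design, the multiplier $\alpha^{-1/2}$ has the right order whenever $1/n\le\alpha\le0.05$, even with unlimited computation.

The standard error can also vary greatly with $z$. Suppose that all units are treated with probability $1/10$, and that otherwise the design is complete randomization with equal arms. When all units are treated, two values of $\tau$ at distance one are indistinguishable. Every estimator therefore has worst-case mean squared error at least $1/40$, and an interval based on that quantity never shrinks. In contrast, Lemma \ref{lem:compare} and Proposition \ref{prop:ex} show that the mean of $\sigma_z^2$ over the balanced assignments is at most $1/n$.

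\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M., Chang, H. and Lopatto, P. (2025). Fast computation of exact confidence intervals for randomized experiments with binary outcomes. \emph{J. Econometrics} 251, 106056.

Barak, B., Kindler, G. and Steurer, D. (2013). On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. \emph{Proc. ITCS}.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2, 393--412.

Barvinok, A. (2014). Convexity of the image of a quadratic map via the relative entropy distance. \emph{Beitr. Algebra Geom.} 55, 577--593.

Bell, R. and Cover, T. M. (1988). Game-theoretic optimal portfolios. \emph{Management Sci.} 34, 724--733.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{Proc. NeurIPS}. arXiv:1911.03605.

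Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.} 28, 181--187.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.

Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{Proc. STOC}.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hodges, J. L. and Lehmann, E. L. (1982). Minimax estimation in simple random sampling. In \emph{Statistics and Probability: Essays in Honor of C. R. Rao}. North-Holland.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. \emph{Proc. STOC}. arXiv:1701.04521.

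Li, J., Spertus, J. and Stark, P. B. (2025). Exact and conservative inference for the average treatment effect in stratified experiments with binary outcomes. Preprint.

Li, X. and Ding, P. (2016). Exact confidence intervals for the average causal effect on a binary outcome. \emph{Stat. Med.} 35, 957--960. arXiv:1509.07138.

Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 141--160.

Rigdon, J. and Hudgens, M. G. (2015). Randomization inference for treatment effects on a binary outcome. \emph{Stat. Med.} 34, 924--935.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

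Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, P. (2026). Fast algorithms for exact confidence intervals in randomized experiments with binary outcomes. arXiv:2602.20498.
\par\endgroup

\newpage
\begin{center}\bf\LARGE Supplementary material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Section \ref{sec:other} extends the interval to other estimands, Section \ref{sec:proofs} gives the proofs, and Section \ref{sec:comp} establishes the running time.

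\section{Other estimands and bounded outcomes}\label{sec:other}

Let $x$ range over $\{-1,1\}^N$ or $[-1,1]^N$, let the estimand be $c\T x$ for a known $c$, and let each of finitely many assignments reveal a set $S(z)$ of coordinates. Assume that for each $z$ some unrevealed coordinate has $c_i\ne0$. Define $\cA_z$ by $a_i=c_i$ for $i\notin S(z)$, and put $\hat\tau=(c-a_Z)\T x$.

Theorem \ref{thm:se}, the exactness of \eqref{eq:ci}, Theorem \ref{thm:lower}(2) and Theorem \ref{thm:mc} then hold with $N$ in place of $2n$. Their proofs use the form of $\tau$ only to bound $\|a\|$ away from zero on $\cA_z$. This setting includes contrasts among several arms, subgroup effects, survey means, and effects under interference with a known exposure mapping.

\section{Proofs of the theorems}\label{sec:proofs}

\begin{lemma}\label{lem:compare}
Suppose that $\sigma_z^2=v_z(R^*)$ on the support of a design, with $R^*\in\cR$. Consider a second design, with expectation $E'$, whose support lies in that of the first. If $a_z'\in\cA_z$ and $\sigma_z'>0$ satisfy \eqref{eq:cert} for the second design, then $E'(\sigma_Z^2/\sigma_Z'^2)\le1$.
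\end{lemma}

\begin{proof}
We have $\sigma_z^2=v_z(R^*)\le(a_z')\T R^*a_z'$. Apply \eqref{eq:cert} for the second design with $R=R^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:se}]
For each $z$ in the support, take variables $t_z>0$ and $u_z=t_za_z$ with $a_z\in\cA_z$. The pairs $(t,u)$ form a convex set. Define
\begin{equation}\label{eq:F}
F(t,u;R)=E\big(u_Z\T Ru_Z/t_Z-\log t_Z\big),\qquad \bar F(t,u)=\max_{R\in\cR}F(t,u;R).
\end{equation}
The function $F$ is continuous, convex in $(t,u)$ and affine in $R$, and $\cR$ is compact and convex. Sion's (1958) minimax theorem gives $\inf\bar F=\sup_R\inf_{t,u}F$. The supremum is attained at some $R^*$, because an infimum of continuous functions is upper semicontinuous.

The infimum of $\bar F$ is also attained. Indeed,
\[
\bar F(t,u)\ge F(t,u;I)=E\big(t_Z\|a_Z\|^2-\log t_Z\big),\qquad \|a_z\|^2\ge1/(4n).
\]
The function $t/(4n)-\log t$ is bounded below and tends to infinity at $0$ and $\infty$. On a sublevel set of $\bar F$, each $t_z$ therefore stays in a compact subset of $(0,\infty)$, and each $a_z$ stays bounded. The sublevel sets are thus compact.

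A minimizer $(t,u)$ and $R^*$ form a saddle point. Since $(t,u)$ minimizes $F(\cdot\,;R^*)$, each $(t_z,a_z)$ minimizes $t\,a\T R^*a-\log t$ over $t>0$ and $a\in\cA_z$. Hence $a_z\T R^*a_z=v_z(R^*)=1/t_z$, which is \eqref{eq:blup} with $\sigma_z^2=1/t_z$. Since $R^*$ maximizes $F(t,u;\cdot)$, we have $E(t_Za_Z\T Ra_Z)\le E(t_Za_Z\T R^*a_Z)=1$, which is \eqref{eq:cert}.

By Jensen's inequality and \eqref{eq:cert}, $E\log\{v_Z(R)/\sigma_Z^2\}\le0$ for every $R$, so $R^*$ maximizes $E\log v_Z(R)$. Finally, let $\sigma'$ come from another solution, and put $r=\sigma_Z^2/\sigma_Z'^2$. Lemma \ref{lem:compare}, used in both directions, gives $E(r+1/r)\le2$. This forces $r=1$.
\end{proof}

The lower bounds draw $x$ at random, independently of $Z$. A bound on an average over $x$ then holds for at least one fixed $x$. We generate $x$ from a Gaussian vector by two known devices: truncation, as in a standard proof of Grothendieck's inequality (Vershynin 2018, Section 3.5), and taking signs (Nesterov 1998).

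\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(1)] If a random vector $e$ is independent of $Z$ and $Ee_i^2\le\kappa$ for all $i$, then $E(a_Z\T e/\sigma_Z)^2\le\kappa$.
\item[(2)] Let $g\sim N(0,R^*)$ be independent of $Z$, and generate each $x_i$ from $g_i$ and its own independent random number. Let $\cF$ be generated by $Z$, the pairs $(g_i,x_i)$ with $i\in S(Z)$, and the analyst's auxiliary random numbers. Then $\xi=a_Z\T g/\sigma_Z$ is standard normal and independent of $\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Raising the diagonal entries of $Eee\T$ to $\kappa$ can only increase its quadratic form, and the result is $\kappa$ times a correlation matrix. Apply \eqref{eq:cert}.

(2) Condition on $Z=z$. The vector $a_z$ minimizes $a\T R^*a$ over its free coordinates, so $(R^*a_z)_i=0$ for $i\in S(z)$. Thus $a_z\T g$ is uncorrelated with, and hence independent of, $(g_i)_{i\in S(z)}$. Its variance is $\sigma_z^2$.
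\end{proof}

\begin{lemma}\label{lem:atom}
A sum of $n$ independent Bernoulli variables with success probabilities in $[1/4,3/4]$ takes no value with probability above $1.5/\sqrt n$.
\end{lemma}

\begin{proof}
For $|t|\le\pi$, the characteristic function of one term has squared modulus $1-4p(1-p)\sin^2(t/2)\le\exp\{-3t^2/(4\pi^2)\}$. Fourier inversion bounds each probability by
\[
\frac1{2\pi}\int_{-\infty}^\infty\exp\Big(-\frac{3nt^2}{8\pi^2}\Big)dt=\sqrt{\frac{2\pi}{3n}}<\frac{1.5}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
(1) Put $\theta=\varepsilon^{1/3}$. We may assume $\theta<1/4$, since the claim is otherwise trivial. Put $B=\theta^{-1/2}$, take $g$ as in Lemma \ref{lem:gauss}, and let $\bar g_i$ be the point of $[-B,B]$ nearest to $g_i$. Given $g$, draw independent signs $x_i$ with means $\bar g_i/(2B)$. Let $A$ be the event $|T-\tau|\le\varepsilon\sigma_Z$. Call an assignment $z$ \emph{precise} if $\sigma_z\le\theta^{-2}n^{-1/2}$.

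First suppose that $Z$ is precise. Given $g$ and $\cF$, the estimate $T$ is fixed, and $n\tau$ is a constant plus a sum of the kind in Lemma \ref{lem:atom}. At most $2n\varepsilon\sigma_Z+1\le2\theta\sqrt n+1$ values of this sum lead to $A$. Hence
\begin{equation}\label{eq:precise}
P(A\mid Z=z)\le3\theta+1.5n^{-1/2}\qquad\text{for precise }z.
\end{equation}

For the other assignments, define
\[
\rho=\frac{a_Z\T(g-\bar g)}{\sigma_Z},\qquad
\zeta=\frac1{2n}\sum_{i\notin S(Z)}\Big(x_i-\frac{\bar g_i}{2B}\Big),\qquad
\omega=\frac{2B\zeta}{\sigma_Z}-\rho .
\]
The coordinates of $a_Z$ outside $S(Z)$ equal $1/(2n)$. Therefore $\tau-a_Z\T\bar g/(2B)-\zeta$ involves only coordinates in $S(Z)$ and is $\cF$-measurable. It follows that
\begin{equation}\label{eq:decomp}
2B(\tau-T)/\sigma_Z=\xi-\mu+\omega
\end{equation}
for some $\cF$-measurable $\mu$.

We next bound $\omega$. With $\phi$ the standard normal density,
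\[
E(g_i-\bar g_i)^2=2\int_0^\infty t^2\phi(B+t)\,dt\le\frac{4\phi(B)}{B^3}\le\frac2{B^6}=2\theta^3,
\]
because $B^3\phi(B)\le3^{3/2}\phi(\sqrt3)<1/2$. Lemma \ref{lem:gauss}(1) gives $E\rho^2\le2\theta^3$. Given $(g,Z)$, the variable $\rho$ is fixed, and $\zeta$ has mean zero and variance at most $1/(4n)$. If $Z$ is not precise, the conditional variance of $2B\zeta/\sigma_Z$ is thus at most $B^2\theta^4=\theta^3$. By Markov's inequality,
\begin{equation}\label{eq:omega}
P(|\omega|>2\theta,\ Z\text{ not precise})\le\frac{3\theta^3}{4\theta^2}=\frac{3\theta}4 .
\end{equation}

If $A$ occurs and $|\omega|\le2\theta$, then \eqref{eq:decomp} gives $|\xi-\mu|\le2\theta^{5/2}+2\theta\le3\theta$. By Lemma \ref{lem:gauss}(2), this has conditional probability at most $6\theta\phi(0)<3\theta$ given $\cF$. We average this bound and \eqref{eq:precise} over $Z$, and add \eqref{eq:omega}, to obtain $P(A)\le4\theta+2n^{-1/2}$.

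For an interval $C$, take $T$ to be its midpoint; an empty interval may first be replaced by a point. If $\tau\in C$ and $|C|\le2\varepsilon\sigma_Z$, then $A$ occurs. This proves the second claim.

(2) Now take $x_i=\operatorname{sign}(g_i)$ and $\rho=a_Z\T(g-x/2)/\sigma_Z$. Lemma \ref{lem:gauss}(1) gives
\[
E\rho^2\le5/4-\sqrt{2/\pi}<0.673^2 .
\]
Let $T$ be the midpoint of $C$, and put $\mu=(T-\hat\tau)/(2\sigma_Z)$, which is $\cF$-measurable. By \eqref{eq:est}, $\xi-\mu=\rho+(\tau-T)/(2\sigma_Z)$. Hence
\begin{equation}\label{eq:rms}
|\xi-\mu|\,1\{\tau\in C\}\le|\rho|+|C|/(4\sigma_Z).
\end{equation}
Since $\xi$ is standard normal and independent of $\mu$, we have $P(|\xi-\mu|>t)\ge P(|\xi|>t)$. Let $q$ be the $0.975$ normal quantile. The second moment of the left side of \eqref{eq:rms} is at least
\[
\int_0^q2t\{P(|\xi|>t)-0.05\}\,dt=E\big(\xi^21\{|\xi|\le q\}\big)=0.95-2q\phi(q)>0.848^2 .
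\]
Minkowski's inequality gives $\{E(|C|^2/\sigma_Z^2)\}^{1/2}\ge4(0.848-0.673)=0.7$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By \eqref{eq:cert}, $(\hat\tau-\tau)/\sigma_Z=O_P(1)$ uniformly in $x$. Thus (a) implies (b), and $\hat\tau$ is uniformly consistent if $\sigma_Z\to0$ in probability. Adding and subtracting a large multiple of $r_n$ shows that (b) implies (c).

Conversely, suppose that $P_x(|T-\tau|>h)\le\beta$ for all $x$. Theorem \ref{thm:lower}(1) gives
\[
P(\sigma_Z\ge h/\varepsilon)\le\beta+4\varepsilon^{1/3}+2n^{-1/2}.
\]
Under (c), the midpoints allow any fixed $\beta>0$ with $h=O(r_n)$, which yields (a). Under uniform consistency, we may take $h=\varepsilon t$ for any fixed $t>0$, with $\beta\to0$. Then $\limsup P(\sigma_Z\ge t)\le4\varepsilon^{1/3}$ for every $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:few}]
Restrict the design to $M'=\lceil20\alpha M\rceil$ of its assignments. The same interval has noncoverage at most $\alpha M/M'\le0.05$ under the restricted design, to which $a_z$ and $\sigma_z$ now refer. Let $e$ be the indicator vector of the complement of $S(Z')$, where $Z'$ is an independent copy of $Z$. When $Z'=Z$, we have $a_Z\T e=1/2$. Lemma \ref{lem:gauss}(1) therefore gives $E\sigma_Z^{-2}\le4M'$. By Theorem \ref{thm:lower}(2), the maximum length $L$ satisfies $4M'L^2\ge0.7^2$.
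\end{proof}

Theorem \ref{thm:mc} rests on the next lemma. Its proof combines a rank reduction and a bound for polynomials on a sphere, both of a kind used by Barvinok (2014, 2002).

\begin{lemma}\label{lem:mc}
Let $b_1,\ldots,b_M$ be independent copies of a nonzero, finitely supported random vector $b\in\mathbb R^N$. Suppose that $E(b\T Rb)\le1$ for every correlation matrix $R$. Then, for every integer $r\ge1$,
\[
E\sup_R\frac1M\sum_{l=1}^M\log(b_l\T Rb_l)\le\frac2r+2\sqrt{\frac{Nr}M}.
\]
\end{lemma}

\begin{proof}
Put $\Gamma=Ebb\T$, and let $w_l$ be the pseudoinverse of $\Gamma^{1/2}$ applied to $b_l$. Then $Ew_lw_l\T$ is a projection. Moreover, $b_l\T Rb_l=w_l\T Qw_l$, where $Q=\Gamma^{1/2}R\Gamma^{1/2}$ has trace at most one.

Fix the sample and an $R$ for which these quadratic forms are all positive. Let $V$ be an $N\times r$ matrix with independent $N(0,Q/r)$ columns. Then $\|V\T w_l\|^2$ is distributed as $(w_l\T Qw_l)\chi_r^2/r$. We have $E\log(\chi^2_r/r)\ge-2/r$, because the digamma function at $t$ exceeds $\log t-1/t$. For the Frobenius norm, Jensen's inequality gives $E\log\|V\|_F^2\le0$. Some realization of $V/\|V\|_F$ therefore shows that
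\begin{equation}\label{eq:rank}
\frac1M\sum_l\log(b_l\T Rb_l)\le\frac2r+\frac1M\log\max_{\|V\|_F=1}\Psi(V),\qquad\Psi(V)=\prod_l\|V\T w_l\|^2 .
\end{equation}
The right side does not depend on $R$.

The function $\Psi$ is a sum of squares of homogeneous polynomials of degree $M$ in the $Nr$ entries of $V$. Such polynomials form a space of dimension
\[
D\le\binom{M+Nr}M=\sum_i\binom Mi\binom{Nr}i\le\sum_i\frac{(MNr)^i}{(i!)^2}\le\exp\big(2\sqrt{MNr}\big).
\]
Take an orthonormal basis of this space under the uniform probability measure on the unit sphere. The sum of its squares is invariant under rotations, so it equals $D$ everywhere on the sphere. By Cauchy--Schwarz, each polynomial $f$ in the space satisfies $\max f^2\le D\int f^2$. Hence $\max\Psi\le D\int\Psi$.

For a fixed $V$ on the sphere, independence gives $E\Psi(V)=(E\|V\T w_1\|^2)^M\le1$. Thus $E\max\Psi\le D$. Take expectations in \eqref{eq:rank} and apply Jensen's inequality.
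\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mc}]
Given the unordered list, $Z$ is a uniformly chosen entry. Thus \eqref{eq:ci} is conditionally exact, which proves (1).

Lemma \ref{lem:compare}, with the list as the second design, gives $E(\sigma_Z^2/\hat\sigma^2)\le1$. Let $\hat R$ be the matrix of Theorem \ref{thm:se} for the list. The squared standard error of the list at $z$ is $v_z(\hat R)\le a_z\T\hat Ra_z$. Put $b_l=a_{Z^{(l)}}/\sigma_{Z^{(l)}}$. Exchangeability and Lemma \ref{lem:mc} give
\[
E\log\frac{\hat\sigma^2}{\sigma_Z^2}\le E\,\frac1M\sum_l\log(b_l\T\hat Rb_l)\le\frac2r+2\sqrt{\frac{2nr}M}.
\]
Let $t=\{M/(2n)\}^{1/3}\ge1$ and $r=\lceil t\rceil\le2t$. The right side is at most $(2+2\sqrt2)/t<5/t$. Adding the two bounds proves (2).
\end{proof}

The proof of Theorem \ref{thm:hard} uses two classical facts.
\begin{itemize}
\item (Erd\H{o}s 1945.) If at least $l$ of the numbers $g_i$ satisfy $|g_i|\ge\eta$, then their sum with independent fair signs lies in a given half-open interval of length $2\eta$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le l^{-1/2}$.
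\item (Vapnik and Chervonenkis 1971.) A \emph{slab} in $\mathbb R^N$ is a set on which a linear function lies in a given interval. Slabs have VC dimension $O(N)$. Hence, for every $t>0$, there is a constant $c(t)$ with the following property. In at least $c(t)N$ independent draws from any distribution, every slab has frequency within $t$ of its probability, with probability tending to one as $N\to\infty$.
\end{itemize}
We also use two properties of the Hadamard code. Distinct words have inner product $-1$, and a uniformly chosen word $h$ has $Ehh\T=I$.

\begin{proof}[\bf Proof of Theorem \ref{thm:hard}]
Put $\eta=\gamma/32$ and $\kappa=\eta^5$. Let $d=2^k-1$ be the largest number of this form with $d\le\kappa/\alpha$, so that $d>\kappa/(3\alpha)$. Choose $\alpha_0$ so that every $\alpha\le\alpha_0$ gives
\[
k\ge2,\qquad d\ge1/\kappa,\qquad\sqrt{2/d}+\alpha\le\eta/2 .
\]
We apply Hypothesis H with this $k$, with $\delta=\kappa$ and with a large constant $\Delta$.

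\smallskip
\emph{Step 1: a design for each instance.}
Take an instance with $\nu$ variables, and put $n=\lfloor\alpha\nu^2\rfloor$, which exceeds $2\nu$ for large $\nu$. The first group of units consists of the $2\nu$ pairs $(i,e)$ with $i\le\nu$ and $e=\pm1$. Its assignment $Z'$ picks a constraint of the instance and a word $h\in H$, uniformly and independently, and treats the $d$ units $(i_r,e_rh_r)$, $r=1,\ldots,d$. For the other $n-2\nu$ units, we generate $\Delta n$ independent sequences of fair coins once and for all. Their assignment $Z''$ is a uniform choice among these sequences, independent of $Z'$. Then $Z=(Z',Z'')$ is a listed design of size polynomial in $\nu$. We write $P$ and $E$ for this design.

Define $b=b(Z')\in\mathbb R^\nu$ by $b_{i_r}=e_rh_r$, with all other coordinates zero. It is a linear function of $Z'$.

Let $P_0$ be the following reference design. The first group receives treatment on $d$ pairs with distinct uniformly chosen indices and independent fair signs, and the second group receives treatment by fair coins. Call the listed design \emph{typical} if $P$ and $P_0$ differ by at most $\alpha/4$ on every slab for $Z'$ and on every slab for $Z''$. For a random instance and a fixed $h$, the $\Delta\nu$ values of $Z'$ are independent draws from $P_0$. There are only $2^k$ words $h$. If $\Delta$ is large enough, the design is therefore typical with probability tending to one.

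\smallskip
\emph{Step 2: typical designs satisfy (1).}
Estimate $\tau$ by
\[
T=\frac{2\nu}n\,(\text{difference in means in the first group})+\frac1n\sum_{j\text{ in the second group}}(2Z_j-1)(2Y_j-1),
\]
and put $\ell=\log(8/\alpha)$. Consider the three sources of error under $P_0$.

The treated mean in the first group is within $\sqrt{\ell/(2d)}$ of the group mean of $y(1)$, except with probability $\alpha/4$. This is Hoeffding's (1963) bound. It applies because, after averaging over the signs, Maclaurin's inequality bounds the moment generating function by that for sampling with replacement. The control mean is always within $d/(2\nu)$ of the group mean of $y(0)$. The error from the second group is $n^{-1}\sum_j(2Z_j-1)\{y_j(1)+y_j(0)-1\}$, whose absolute value is at most $\sqrt{2\ell/n}$ except with probability $\alpha/4$.

The two exceptional events are complements of slabs. For a typical design and all potential outcomes, we thus have, with probability at least $1-\alpha$,
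\[
|T-\tau|\le\frac{2\nu}n\sqrt{\frac\ell{2d}}+\frac dn+\sqrt{\frac{2\ell}n}\le\Big(\sqrt{12/\kappa}+3\Big)\sqrt{\frac\ell n}.
\]
The last inequality holds for large $n$, since $\nu^2\le2n/\alpha$ and $d>\kappa/(3\alpha)$. As $\ell\le4\log(1/\alpha)$, this proves (1) with $K$ depending only on $\gamma$.

\smallskip
\emph{Step 3: an algorithm that rejects instances.}
Run the given procedure on each listed assignment, with all observed outcomes equal to zero. Let $G$ be the set of assignments at which its interval omits the value $\nu/n$. Define
\[
\Phi=\min_RE\big(b\T Rb\,1\{Z\in G\}\big),
\]
where $R$ ranges over the $\nu\times\nu$ correlation matrices. Compute this semidefinite program to within $\kappa d$, and reject the instance if the result exceeds $5\kappa d$. All of this takes polynomial time.

Suppose that some $s$ satisfies at least a fraction $1-\kappa$ of the constraints. For the chosen constraint, write $h^s=(e_rs_{i_r})_{r\le d}$, so that $b\T s=h\T h^s$. Set $y(1)=1$ for the $\nu$ units $(i,e)$ with $es_i=-1$, and set all other potential outcomes to zero. Then $\tau=\nu/n$. Whenever $h=h^s$, every observed outcome is zero, so exactness gives
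\[
P(h=h^s,\ Z\in G)\le\alpha .
\]
On a satisfied constraint, $(b\T s)^2$ equals $d^2$ if $h=h^s$ and equals $1$ otherwise. On an unsatisfied constraint, its average over $h$ is $d$. Taking $R=ss\T$ yields
\[
\Phi\le\alpha d^2+1+\kappa d\le3\kappa d .
\]
The algorithm therefore never rejects such an instance.

\smallskip
\emph{Step 4: the algorithm rejects if the design is typical and $P(Z\in G)\ge\gamma/2$.}
Fix a correlation matrix $R$, and let $g\sim N(0,R)$ be independent of the assignment. Each coordinate has $|g_i|<\eta$ with probability at most $\eta$. Under $P_0$, Markov's inequality shows that at least $d/2$ of the selected indices have $|g_i|\ge\eta$, except with probability $2\eta$. The interval $[-\eta^2\sqrt d,\eta^2\sqrt d]$ is covered by at most $\eta\sqrt d+1$ half-open intervals of length $2\eta$. The bound of Erd\H{o}s gives
\[
P_0\big(|b\T g|\le\eta^2\sqrt d\big)\le2\eta+(\eta\sqrt d+1)\sqrt{2/d}\le4\eta-\alpha .
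\]
For fixed $g$ this event is a slab for $Z'$, so its probability under a typical design is at most $4\eta$.

If $b\T Rb\le\eta^4d$, then $|b\T g|\le\eta^2\sqrt d$ with conditional probability above $1/2$. Hence $P(b\T Rb\le\eta^4d)\le8\eta=\gamma/4$. This holds for every $R$, so $P(Z\in G)\ge\gamma/2$ implies
\[
\Phi\ge(\gamma/4)\eta^4d=8\kappa d,
\]
and the algorithm rejects.

\smallskip
\emph{Step 5: conclusion.}
If $P(Z\in G)\ge\gamma/2$ held for all typical designs with large $\nu$, Steps 1, 3 and 4 would contradict Hypothesis H. There are therefore typical designs with arbitrarily large $\nu$ and $P(Z\in G)<\gamma/2$. In such a design, let all potential outcomes be zero. The returned interval contains $\nu/n$ with probability above $1-\gamma/2$. By exactness, it contains $0$ with probability at least $1-\alpha\ge1-\gamma/2$. Since $\nu/n\ge1/\sqrt{\alpha n}$, statement (2) follows.
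\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Put $\lambda=\sqrt m/(1+\sqrt m)$, so that $\lambda^2/m=(1-\lambda)^2$. For any real vector $x$, write $\delta_j=(x_j+x_{n+j})/2$ and $\beta_j=(x_j-x_{n+j})/2$. The revealed coordinate of unit $j$ is $\delta_j+W_j\beta_j$. With $\bar\delta$ the mean of the $\delta_j$, the error of the proposed estimator is
\[
a_Z\T x=(1-\lambda)\bar\delta-\lambda W\T\beta/n .
\]
Its second moment over $Z$ is
\[
(1-\lambda)^2\big(\bar\delta^2+\beta\T\Pi\beta/n\big)\le(1-\lambda)^2\|x\|^2/(2n).
\]
Averaging over $x\sim N(0,R)$ proves \eqref{eq:cert} with $\sigma_z=1-\lambda$.

To construct $R^*$, let all $\delta_j$ equal one $N(0,1-\lambda)$ variable, and let $\beta\sim N(0,\lambda(n/m)\Pi)$ independently. Since $(n/m)\Pi=EWW\T$ has unit diagonal, the covariance matrix $R^*$ of $x$ lies in $\cR$. Every possible $W$ satisfies $\Pi W=W$. For fixed $W$, the error has covariance $(1-\lambda)^2-\lambda^2/m=0$ with each revealed coordinate, so $a_z$ minimizes $a\T R^*a$ over $\cA_z$. Its variance is $(1-\lambda)^3+\lambda^3/m=(1-\lambda)^2$. This proves \eqref{eq:blup}.
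\end{proof}

\section{Computational details}\label{sec:comp}

\begin{theorem}\label{thm:comp}
Take a listed design with $M$ entries and $\varepsilon\in(0,1)$. In time polynomial in $n$, $M$ and $\log(1/\varepsilon)$, we can compute $\tilde a_z\in\cA_z$ and $\tilde\sigma_z^2>0$ that satisfy \eqref{eq:cert} exactly and have $E\,\psi(\tilde\sigma_Z^2/\sigma_Z^2)\le\varepsilon$.
\end{theorem}

The resulting interval is exact for every $\varepsilon$. Each assignment has probability at least $1/M$, so $\tilde\sigma_z/\sigma_z$ is uniformly close to one when $M\varepsilon$ is small. Sorting the list first makes the computation independent of its order, as Theorem \ref{thm:mc} requires.

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We first locate the minimizer of $\bar F$ in \eqref{eq:F}. Setting the free coordinates of $a$ to zero shows that $\sigma_z^2\le1/4$. Taking $R=I$ in \eqref{eq:cert} gives $t_z\|a_z\|^2\le M$. Since $\|a_z\|^2\ge1/(4n)$, the minimizer lies in the box
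\[
1\le t_z\le4nM,\qquad|u_{zi}|\le2nM\quad(i\in S(z)).
\]
On this box, $\bar F$ is convex, and its values and Lipschitz constant are polynomially bounded. Evaluating it amounts to maximizing a linear function over $\cR$, which can be done to any given precision in polynomial time. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver 1988, Section 4.3) therefore finds, in the stated time, a rational point $(t,u)$ with
\[
\bar F(t,u)\le\min\bar F+\varepsilon/2=1+E\log\sigma_Z^2+\varepsilon/2 .
\]
Next compute a rational $\kappa$ that exceeds $\max_RE(u_Z\T Ru_Z/t_Z)$ by an amount in $[0,\varepsilon/2]$. Put $\tilde a_z=u_z/t_z$ and $\tilde\sigma_z^2=\kappa/t_z$. Then \eqref{eq:cert} holds exactly, and
\[
E\log\tilde\sigma_Z^2\le\kappa-1-E\log t_Z\le\bar F(t,u)-1+\varepsilon/2\le E\log\sigma_Z^2+\varepsilon .
\]
Lemma \ref{lem:compare} gives $E(\sigma_Z^2/\tilde\sigma_Z^2)\le1$. Adding these two bounds completes the proof.
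\end{proof}

\end{document}
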